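\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\KL}{\operatorname{KL}}

\title{A hypercontractive inequality for arbitrary spectra, via entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonami's inequality bounds the $q$-norm of a function on $\{0,1\}^n$ by its $2$-norm when its spectrum consists of characters of low degree. We study the case where the spectrum is an arbitrary set $E$ of $N\ge 4$ characters, and $q\ge2$. If a subspace of dimension at most $q$ contains $m$ elements of $E$, then the ratio of the two norms can be as large as $\sqrt m/2$. We prove that, up to a polylogarithmic factor in the dimension, this is the only obstruction: if no subspace of dimension at most $q\log^C N$ contains more than $m$ elements of $E$, then $\|f\|_q\le4\sqrt m\,\|f\|_2$. Here $C$ is an absolute constant. The theorem holds with weights, and in every abelian group, with additive dimension in place of linear dimension. One consequence is that a set $A$ with $K|A|^2$ additive quadruples has a subset of size at least $K/32$ whose dimension is polylogarithmic in $|A|$, for every $K$. The proof is information-theoretic.
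\end{abstract}

\section{Introduction}

In \cite{F} Friedgut proves the hypercontractive inequality by comparing the joint entropy of correlated random variables with the entropies of their marginals. Here we apply a comparison of this kind to the dual form of the inequality, which reads as follows.

\begin{theorem}[Bonami \cite{Bonami}]\label{thm:bonami}
If $f:\{0,1\}^n\to\mathbb R$ has degree at most $d$ and $q\ge2$, then $\|f\|_q\le(q-1)^{d/2}\|f\|_2$.
\end{theorem}

Which property of the low-degree characters is responsible for this? More generally, given a set $E$ of characters, how large can $\|f\|_q/\|f\|_2$ be when the spectrum of $f$ lies in $E$? The question goes back to Rudin \cite{Rudin}, and the largest ratio is known as the $\Lambda(q)$ constant of $E$.

There is one simple way to make the ratio large. Identify the characters of the cube with $\F_2^n$, and suppose that $m$ elements of $E$ lie in a subspace of dimension at most $q$. The sum $f$ of these characters equals $m$ on a set of measure at least $2^{-q}$, so
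\begin{equation}\label{eq:lower}
\|f\|_q\ \ge\ m/2\ =\ \tfrac12\sqrt m\,\|f\|_2 .
\end{equation}
A subspace of dimension $r$ can contain $\sum_{i\le d}\binom ri$ characters of degree at most $d$, and no more, which matches the factor $q^{d/2}$ in Theorem \ref{thm:bonami}. Our main result is a converse to (\ref{eq:lower}) that assumes nothing about the structure of $E$.

We state it for an arbitrary discrete abelian group $\Gamma$. For $\gamma\in\Gamma$ let $u_\gamma$ be the corresponding character of the compact dual group $G$. Norms on $G$ are taken with respect to the Haar probability measure, and logarithms are base $2$. A finite set $D\subseteq\Gamma$ is \emph{dissociated} if its $2^{|D|}$ subset sums are distinct. The (additive) \emph{dimension} $\dim A$ of a finite set $A$ is the largest size of a dissociated subset of $A$. In $\F_2^n$ this is the dimension of the linear span. For a finite set $E\subseteq\Gamma$ and weights $w:E\to(0,\infty)$ write $w(A)=\sum_{\gamma\in A}w(\gamma)$, and let
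\[
m_w(r)=\max\{w(A):\ A\subseteq E,\ \dim A\le r\}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $N\ge4$ and $q\ge2$, let $E\subseteq\Gamma$ be a nonempty set with at most $N$ elements, and let $w:E\to(0,\infty)$. Then for all complex coefficients $a_\gamma$,
\begin{equation}\label{eq:main}
\Big\|\sum_{\gamma\in E}a_\gamma\sqrt{w(\gamma)}\,u_\gamma\Big\|_q^2\ \le\ 16\,m_w\big(q\log^CN\big)\sum_{\gamma\in E}|a_\gamma|^2 .
\end{equation}
\end{theorem}

\noindent{\bf Remarks:}
\begin{itemize}
\item By duality, (\ref{eq:main}) is a hypercontractive inequality for a general Fourier multiplier supported on $E$. If $1/p+1/q=1$, then
\begin{equation}\label{eq:dual}
\sum_{\gamma\in E}w(\gamma)|\hat g(\gamma)|^2\ \le\ 16\,m_w\big(q\log^CN\big)\,\|g\|_p^2 .
\end{equation}
\item On the cube, the argument for (\ref{eq:lower}) applies to $f=\sum_{\gamma\in A}w(\gamma)u_\gamma$. Hence the best constant in (\ref{eq:main}) always lies between $\frac14m_w(q)$ and $16\,m_w(q\log^CN)$.
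\item Some power of $\log N$ is needed. Take $E=\F_2^n$, $w\equiv1$, $N=2^n$ and $q=4$. The best constant is at least $\sqrt N$, whereas $m_w(r)\le2^r$. Our proof gives $C=344$, and we have not tried to optimize this.
\item The theorem has content only when $\dim E$ exceeds $q\log^CN$. So it is a statement about thin spectra, and says nothing new about, for example, dense subsets of a finite group.
\end{itemize}

Here are three consequences. The first says that Bonami's inequality follows, up to logarithms, from counting alone.

\begin{corollary}\label{cor:mesh}
Let $M,d\ge1$, and suppose that every finite subset $A$ of $E\subseteq\Gamma$ satisfies $|A|\le M\max(1,\dim A)^d$. If $N\ge4$, $q\ge2$, and $f$ is a linear combination of at most $N$ characters from $E$, then
\[
\|f\|_q\le4\sqrt M\,\big(q\log^CN\big)^{d/2}\|f\|_2 .
\]
This applies to every $p$-Sidon set with $1\le p<2$, with $d=p/(2-p)$ and $M$ depending on the set.
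\end{corollary}

A set is \emph{$p$-Sidon} \cite{ER} if $\|\hat f\|_{\ell^p}=O(\|f\|_\infty)$ for the trigonometric polynomials with spectrum in it. The logarithm in Corollary \ref{cor:mesh} is known to be unnecessary when $d=1$ (Rudin \cite{Rudin} and Pisier \cite{Pisier}), and for sets of Walsh characters of a fixed degree (Blei \cite{Blei}), at the price of a larger constant. In general, the standard argument of splitting $E$ into dissociated sets loses a factor $N^{(1-1/d)/2}$.

The second consequence is an inverse theorem for additive energy that covers the whole range of energies.

\begin{corollary}\label{cor:energy}
Let $A\subseteq\Gamma$ be finite, with $|A|\ge4$. If $x_1+x_2=x_3+x_4$ has at least $K|A|^2$ solutions in $A$, then $A$ has a subset of size at least $K/32$ and dimension at most $\log^{C+2}|A|$.
\end{corollary}

The size is optimal up to a polylogarithmic factor, as a union of linearly independent cosets of a subspace of size $K$ shows. Under the same hypothesis Shkredov and Yekhanin \cite{SY} find a large subset spanned by $O\big((|A|/K)\log|A|\big)$ elements. Cohen and Zakharov \cite{CZ}, building on the proof of the polynomial Freiman--Ruzsa conjecture \cite{GGMT}, show that a set $A\subseteq\F_2^n$ with $|A+A|\le|A|^{2-\eta}$ has $|A|^{\eta-\eps}$ elements in a subspace of dimension $O_{\eta,\eps}(\log|A|)$. Their dimension is smaller than ours. On the other hand, Corollary \ref{cor:energy} assumes only large energy, loses only a constant factor in the size, and holds in every abelian group.

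The third consequence concerns large Fourier coefficients. Write $\Span(D)$ for the set of combinations of elements of $D$ with coefficients $0,\pm1$.

\begin{corollary}\label{cor:spec}
Let $B\subseteq G$ have measure $\alpha>0$, let $k=\log(4/\alpha)$, and let $0<\rho\le1$. Let $\Delta\subseteq\Gamma$ be any set on which $|\widehat{{\bf 1}_B}|\ge\rho\alpha$. Then there is a set $D\subseteq\Delta$ with
\[
|D|=O\big(k\log^C(k/\rho)\big)\qquad\text{and}\qquad|\Delta\cap\Span(D)|\ge\rho^2|\Delta|/1000 .
\]
\end{corollary}

Chang's lemma \cite{Chang} spans all of $\Delta$ by $O(k/\rho^2)$ elements. Bloom \cite{Bloom}, following Bateman and Katz \cite{BK}, spans a proportion $\Omega(\rho)$ of $\Delta$ by $O(k/\rho)$ elements. Up to the logarithm, Corollary \ref{cor:spec} carries this trade-off to its end, where no power of $1/\rho$ is left in the number of generators.

\medskip
To prove Theorem \ref{thm:main} we express an even moment of $f$ through a tuple of dependent random elements of $E$. We must then bound the entropy of the tuple given its sum, minus the gap between the marginal entropies and the joint entropy. We first treat independent variables. We then show that any tuple can be traded for a shorter one and a longer one, with no loss in the quantity to be bounded, in such a way that the dependence is shared unevenly between the two. Repeating this $O(\log\log N)$ times reduces the general case to the independent one.

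Entropy was first used on the Fourier side of hypercontractivity by Friedgut and R\"odl \cite{FR}, for $q=4$. Blais and Tan \cite{BT} obtained Theorem \ref{thm:bonami} in this way for all even $q$. Both proofs split a character into its coordinates, and for a general $E$ there are no coordinates to use. Our substitute borrows several ideas. Maximizing a functional with an entropy penalty, and conditioning on sums, are central in \cite{GGMT}. Finding by pigeonhole a conditioning that leaves two variables nearly independent is in the spirit of the pinning lemma \cite{Montanari,RT}. Claim \ref{clm:dim} is a variant of Chang's lemma, proved with an inequality of Kaimanovich and Vershik \cite{KV}. The repeated uneven splitting resembles channel polarization \cite{Arikan}. Entropies of iterated convolutions on the dual group also appear in the recent paper \cite{PRS}.

We have not been able to remove the logarithm from Corollary \ref{cor:mesh}. Doing so would show that every $p$-Sidon set is a $\Lambda(q)$ set, which as far as we know is open.

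\section{Main Theorem}

In the first two subsections we fix $E$, $w$ and $N$ as in Theorem \ref{thm:main}, and put $\ell=\log N\ge2$. All random variables take finitely many values. We write $H$ for entropy, $I$ for mutual information and $\KL$ for relative entropy. We use Pinsker's inequality in the weak form that the total variation distance between $P$ and $Q$ is at most $\sqrt{\KL(P\|Q)}$. We also use the fact that for every nonnegative function $v$,
\begin{equation}\label{eq:gibbs}
H(X)+\E\log v(X)\le\log\sum_xv(x).
\end{equation}

\subsection{The independent case}

We show that a random element of $E$ can be recovered, up to a short list, from its sum with any independent variable whose range is not too large.

\begin{theorem}\label{thm:indep}
Let $k\ge1$ and $0<\eps\le1$, let $B\subseteq\Gamma$ have at most $2^k$ elements, and put $m=m_w(15k\ell^3/\eps^4)$. If $X\in E$ and $Y\in B$ are independent, then there are lists $L(z)\subseteq E$, one for each $z\in E+B$, such that
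\[
w(L(z))\le m\ \text{ for all }z,\qquad\text{and}\qquad\Pr[X\notin L(X+Y)]\le2\eps .
\]
\end{theorem}

Sets of low dimension enter the proof through the following claim.

\begin{claim}\label{clm:dim}
Let $W$ and $\Omega$ be $\Gamma$-valued random variables, and let $h\ge H(W)$ be a positive integer. If $\KL(x+W\,\|\,\Omega)\le1$ for every $x$ in a finite set $A$, then $\dim A<5h$.
\end{claim}

\begin{proof}
Otherwise take a dissociated subset of $A$ of size $5h$, and split it into $h$ parts of size $5$. Let $U_i$ be uniform on the $i$th part, with $U_1,\dots,U_h,W$ independent. Put $W_0=W$ and $W_i=W_{i-1}+U_i$. By data processing,
\[
H(W_i)-H(W_{i-1})=I(U_i;W_i)\le I(U_i;U_i+W)\le\E_{x\sim U_i}\KL(x+W\,\|\,\Omega)\le1 .
\]
The sum $U_1+\dots+U_h$ determines its summands, by dissociativity. Hence
\[
h\log5=H(U_1+\dots+U_h)\le H(W_h)\le H(W)+h\le2h,
\]
which is false.
\end{proof}

\begin{proof}[Proof of Theor\mbox{}em \ref{thm:indep}]
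For any joint distribution of $(X,Y)$ on $E\times B$, let $\err(X,Y)$ be the least value of $\Pr[X\notin L(X+Y)]$ over all choices of lists of weight at most $m$. Replacing the joint distribution by another changes $\err$ by at most their total variation distance. By compactness, we can choose an \emph{independent} pair $(X,Y)$ on $E\times B$ that maximizes
\[
\Phi(X,Y)=\err(X,Y)-\frac\eps\ell H(X).
\]
It is enough to show that $\err(X,Y)\le\eps$ for this pair. Indeed, then $\Phi\le\eps$ for every independent pair, and $H(X)\le\ell$ always holds.

Let $Z_j$ be the sum of $j$ independent copies of $X$, independent of $(X,Y)$, and let $T=\lceil k\ell^2/\eps^4\rceil$. The numbers $H(Y\mid Y+Z_j)$ all lie in $[0,k]$. So there is a $j$ with $0\le j<T$ and
\[
H(Y\mid Y+Z_{j+1})-H(Y\mid Y+Z_j)\le k/T\le\eps^4/\ell^2 .
\]
Put $W=Y+Z_j$ and $\Omega=X+W$. Then $H(Y\mid\Omega)=H(Y\mid Y+Z_{j+1})$ and $H(Y\mid\Omega,X)=H(Y\mid Y+Z_j)$, so
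\begin{equation}\label{eq:pin}
I(X;Y\mid\Omega)\le\eps^4/\ell^2 .
\end{equation}

We now condition on $\Omega$. It is obtained from $X+Y$ by adding independent noise, so the distribution of $X$ given $(X+Y,\Omega)$ is the same as its distribution given $X+Y$. The best list for each value of $X+Y$ is therefore unaffected by the conditioning, and
\[
\E_\omega\,\err\big((X,Y)\mid\Omega=\omega\big)=\err(X,Y).
\]
Let $X_\omega$ and $Y_\omega$ be independent, with the respective distributions of $X$ and $Y$ given $\Omega=\omega$. By (\ref{eq:pin}), Pinsker's inequality and concavity of the square root,
\[
\E_\omega\,\err(X_\omega,Y_\omega)\ge\err(X,Y)-\eps^2/\ell .
\]
Maximality now gives
\[
\Phi(X,Y)\ \ge\ \E_\omega\,\Phi(X_\omega,Y_\omega)\ \ge\ \Phi(X,Y)-\frac{\eps^2}\ell+\frac\eps\ell I(X;\Omega),
\]
and so $I(X;\Omega)\le\eps$.

Since $X$ and $W$ are independent, $I(X;\Omega)=\E_{x\sim X}\KL(x+W\,\|\,\Omega)$. By Markov's inequality, with probability at least $1-\eps$ the variable $X$ lies in
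\[
A=\{x\in E:\ \KL(x+W\,\|\,\Omega)\le1\}.
\]
We have $H(W)\le k+j\ell\le2k\ell^3/\eps^4$. Claim \ref{clm:dim}, with $h=\lceil2k\ell^3/\eps^4\rceil$, gives $\dim A\le15k\ell^3/\eps^4$, and hence $w(A)\le m$. Taking every list to be $A$ shows that $\err(X,Y)\le\eps$.
\end{proof}

\subsection{The general (dependent) case}

We now prove Theorem \ref{thm:main}. By a \emph{tuple} of length $t$ we mean a sequence $S=(X_1,\dots,X_t)$ of $E$-valued random variables with an arbitrary joint distribution. Define
\[
\sigma(S)=\sum_iX_i,\qquad\tau(S)=\sum_iH(X_i)-H(S),\qquad Q(S)=2H(S)-H(\sigma(S)).
\]
The quantity $\tau(S)$ measures the dependence within the tuple. By the chain rule it equals $\sum_iI(X_i;X_{<i})$, where $X_{<i}=(X_1,\dots,X_{i-1})$, and it lies in $[0,t\ell]$. The role of $Q$ is that if $S$ and $S'$ have the same distribution and always have the same sum, then
\begin{equation}\label{eq:Q}
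H(S,S')\le Q(S),
\end{equation}
with equality when they are conditionally independent given that sum. The quantity that we shall bound is
\begin{align}
F(S)&=Q(S)-\sum_iH(X_i)+\sum_i\E\log w(X_i)\label{eq:F1}\\
&=H(S\mid\sigma(S))-\tau(S)+\sum_i\E\log w(X_i).\label{eq:F2}
\end{align}

To see why, let $f$ be the function on the left of (\ref{eq:main}), normalized so that $\sum|a_\gamma|^2=1$. Put $t=\lceil q/2\rceil$ and $c(\gamma)=|a_\gamma|\sqrt{w(\gamma)}$. By orthogonality of the characters,
\[
\|f\|_q^{2t}\le\|f\|_{2t}^{2t}\le R:=\sum\prod_{i=1}^tc(x_i)c(x_i'),
\]
where the sum is over $x,x'\in E^t$ with $\sum x_i=\sum x_i'$. Let $(S,S')$ take the value $(x,x')$ with probability proportional to the corresponding summand. Then
\[
\log R=H(S,S')+\sum_i\E\log|a_{X_i}|^2+\sum_i\E\log w(X_i).
\]
By (\ref{eq:gibbs}), $\E\log|a_{X_i}|^2\le-H(X_i)$. Together with (\ref{eq:Q}) this gives $\log R\le F(S)$.

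Set
\[
J=\lceil208\log\ell\rceil,\qquad t_0=3^Jt,\qquad m=m_w(15t_0\ell^8).
\]
Since $3^J\le3\ell^{330}$, $t\le q$ and $\ell\ge2$, we have $15t_0\ell^8\le q\ell^{344}$. So Theorem \ref{thm:main} will follow once we prove that
\begin{equation}\label{eq:goal}
F(S)\le t\log(16m)\qquad\text{for every tuple $S$ of length $t$.}
\end{equation}

For $b\ge0$ and a positive integer $n$, let ${\cal P}(n,b)$ be the statement that every tuple $S$ of length $s\le n$ satisfies
\begin{equation}\label{eq:P}
F(S)\le s\log(8m)+b\sqrt{s\,\tau(S)} .
\end{equation}
The independent case gives this statement with a large value of $b$.

\begin{claim}\label{clm:base}
${\cal P}(t_0,\ell)$ holds.
\end{claim}

\begin{proof}
Let $S=(X_1,\dots,X_s)$ with $s\le t_0$. Put $Y_i=X_1+\dots+X_i$, with $Y_0=0$, and $I_i=I(X_i;Y_{i-1})$. Then $\sum I_i\le\tau(S)$. Reveal the entries from last to first. Since $Y_s,X_s,\dots,X_{i+1}$ determine $Y_i$, the chain rule gives
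\begin{equation}\label{eq:chain}
H(S\mid\sigma(S))\le\sum_iH(X_i\mid Y_i).
\end{equation}

Fix $i$. The variable $Y_{i-1}$ takes at most $N^{t_0}$ values. Apply Theorem \ref{thm:indep} to independent copies of $X_i$ and $Y_{i-1}$, with $k=t_0\ell$ and $\eps=1/\ell$. This gives lists $L(z)$ of weight at most $m$. By Pinsker's inequality, the original, dependent variables satisfy
\[
\Pr[X_i\notin L(Y_i)]\le2/\ell+\sqrt{I_i}.
\]
Let $v_z(x)=w(x)$ for $x\in L(z)$, and $v_z(x)=w(x)/N$ for the other $x\in E$. Every single element has weight at most $m$, so $\sum_xv_z(x)\le2m$. Applying (\ref{eq:gibbs}) to $v_z$ conditionally on $Y_i=z$, and averaging over $z$, we get
\[
H(X_i\mid Y_i)+\E\log w(X_i)\le\log(2m)+\ell\Pr[X_i\notin L(Y_i)]\le\log(8m)+\ell\sqrt{I_i}.
\]
Now sum over $i$, and use (\ref{eq:F2}), (\ref{eq:chain}) and the Cauchy--Schwarz inequality.
\end{proof}

The next claim is the trade described in the introduction.

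\begin{claim}\label{clm:glue}
Let the entries of a tuple $S$ of length $2s$ be divided into two tuples $S_1$ and $S_2$, each of length $s$. Then there is a tuple $S_3$ of length $3s$ such that
\[
F(S_1)+F(S_3)\ge2F(S)\qquad\text{and}\qquad\tau(S_1)+\tau(S_3)\le2\tau(S).
\]
\end{claim}

\begin{proof}
Let $U=\sigma(S_1)$. Let $S'$ be a copy of $S$ that has the same sum as $S$ and is conditionally independent of $S$ given that sum. The pair $(S_2,S')$ determines $U=\sigma(S')-\sigma(S_2)$, so
\begin{equation}\label{eq:drop}
Q(S)=H(S,S')\le H(S_2,S')+H(S_1\mid U).
\end{equation}
Next let $(\tilde S_2,\tilde S')$ be a copy of $(S_2,S')$ that has the same value of $U$ and is conditionally independent of $(S_2,S')$ given $U$. Pair the four tuples crosswise:
\[
S_3=(S_2,\tilde S'),\qquad\tilde S_3=(\tilde S_2,S').
\]
By symmetry, $S_3$ and $\tilde S_3$ have the same distribution. They also have the same sum, namely $U+\sigma(S_2)+\sigma(\tilde S_2)$. By (\ref{eq:Q}) and (\ref{eq:drop}),
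\begin{align*}
Q(S_3)\ge H(S_3,\tilde S_3)&=2H(S_2,S')-H(U)\\
&\ge2Q(S)-2H(S_1\mid U)-H(U)=2Q(S)-Q(S_1).
\end{align*}
Between them, $S_1$ and $S_3$ contain two entries distributed like each entry of $S$. So the first inequality follows from (\ref{eq:F1}).

For the second, $S_2$ and $\tilde S'$ are conditionally independent given $U$, which is a function of $S_1$. Hence $I(S_2;\tilde S')\le I(S_2;U)\le I(S_2;S_1)$, and
\[
\tau(S_3)=\tau(S_2)+\tau(S)+I(S_2;\tilde S')\le\tau(S)+\tau(S_2)+I(S_1;S_2)=2\tau(S)-\tau(S_1).\qedhere
\]
\end{proof}

If $\tau(S_1)$ were $\tau(S)/2$, the two new tuples could have the same dependence per entry as $S$, and nothing would be gained. The point of the next proof is that, after conditioning if necessary, $S_1$ carries at most a third of $\tau(S)$.

\begin{claim}\label{clm:step}
${\cal P}(3n,b)$ implies ${\cal P}(n,0.995\,b)$.
\end{claim}

\begin{proof}
Concatenating two independent copies of a tuple doubles its length and doubles $\tau$. By (\ref{eq:F2}), the new value of $F$ is at least twice the old one. So it suffices to prove (\ref{eq:P}), with $0.995\,b$ in place of $b$, for a tuple $S$ of length $2s$, where $s\le n$.

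We may assume that $S$ has the largest entropy among all tuples with the same distribution of each entry and the same distribution of the sum. Indeed, passing to such a tuple does not decrease $F$ and does not increase $\tau$. Then for every division of $S$ into $S_1$ and $S_2$,
\begin{equation}\label{eq:markov}
H(S_1\mid\sigma(S_1),S_2)=H(S_1\mid\sigma(S_1)).
\end{equation}
For otherwise we could resample $S_1$ from its distribution given $\sigma(S_1)$. This would keep the distributions of the entries and of the sum, and would increase the entropy.

Write $\tau=\tau(S)$, and let $\tau(S_1\mid S_2)$ be the average over $y$ of $\tau(S_1\mid S_2=y)$. Expanding the definitions gives
\begin{equation}\label{eq:three}
\tau=\tau(S_2)+\sum_{X_i\in S_1}I(X_i;S_2)+\tau(S_1\mid S_2).
\end{equation}
We average this identity over all orderings of the $2s$ entries, taking $S_2$ to be the first half and $S_1$ the second. Let $c_j$ be the average, over the orderings, of the mutual information between the $j$th entry and the entries before it. By symmetry and monotonicity of mutual information, $c_1\le c_2\le\dots\le c_{2s}$. Both $\tau(S_1)$ and $\tau(S_2)$ have average $c_1+\dots+c_s$. The middle term of (\ref{eq:three}) has average $sc_{s+1}$, which is at least as large. So some division into halves satisfies $2\tau(S_1)+\tau(S_1\mid S_2)\le\tau$. Fix such a division. Then
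\[
x:=\min\{\tau(S_1),\ \tau(S_1\mid S_2)\}\le\tau/3 .
\]

We claim that
\begin{equation}\label{eq:short}
F(S_1)\le s\log(8m)+b\sqrt{sx}.
\end{equation}
If $x=\tau(S_1)$, this is an instance of ${\cal P}(3n,b)$. Otherwise $x=\tau(S_1\mid S_2)<\tau(S_1)$, and (\ref{eq:F2}) and (\ref{eq:markov}) give $F(S_1)\le\E_yF(S_1\mid S_2=y)$. We then obtain (\ref{eq:short}) by applying ${\cal P}(3n,b)$ to each conditioned tuple and using concavity of the square root.

Let $S_3$ be given by Claim \ref{clm:glue}. It has length $3s\le3n$, and $\tau(S_3)\le2\tau-x$. Applying ${\cal P}(3n,b)$ to $S_3$ and adding (\ref{eq:short}), we get
\[
2F(S)\le4s\log(8m)+b\sqrt s\,\Big(\sqrt x+\sqrt{3(2\tau-x)}\Big).
\]
The expression in parentheses is increasing in $x$ on $[0,\tau/2]$. So it is at most its value at $x=\tau/3$, which is $(1/\sqrt3+\sqrt5)\sqrt\tau\le1.99\sqrt{2\tau}$. Therefore
\[
F(S)\le2s\log(8m)+0.995\,b\sqrt{2s\tau},
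\]
as required.
\end{proof}

To finish, start from Claim \ref{clm:base} and apply Claim \ref{clm:step} $J$ times. This gives ${\cal P}(t,0.995^J\ell)$. Since $0.995^{208}<2^{-3/2}$, we have $0.995^J\ell\le\ell^{-1/2}$. As $\tau(S)\le t\ell$, every tuple $S$ of length $t$ satisfies
\[
F(S)\le t\log(8m)+\ell^{-1/2}\sqrt{t\cdot t\ell}=t\log(16m).
\]
This is (\ref{eq:goal}), and Theorem \ref{thm:main} is proved. \qed

\subsection{The corollaries}

\begin{proof}[Proof of Corollary \ref{cor:mesh}]
Apply Theorem \ref{thm:main} to the spectrum of $f$ with $w\equiv1$. By hypothesis, $m_w(r)\le Mr^d$ for $r\ge1$. For the last assertion we use a theorem of Rodr\'iguez-Piazza \cite{RP}, proved there for the larger class of $p$-Rider sets: if $E$ is $p$-Sidon, then there is a $c>0$ such that every finite $A\subseteq E\setminus\{0\}$ has $\dim A\ge c|A|^{2/p-1}$. This gives the hypothesis with $d=p/(2-p)$ and $M=1+c^{-d}$.
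\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:energy}]
Let $N=|A|$, $q=2\log N\ge4$ and $f=N^{-1/2}\sum_{\gamma\in A}u_\gamma$. Then $\|f\|_2=1$ and $\|f\|_4^4\ge K$. Jensen's inequality for the probability measure with density $|f|^2$ gives $\|f\|_q^q\ge K^{(q-2)/2}$. Since $K\le N$, it follows that $\|f\|_q^2\ge K^{1-2/q}\ge K/2$. Theorem \ref{thm:main}, with $w\equiv1$, gives $m_w(2\log^{C+1}N)\ge K/32$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spec}]
The set $\Delta$ is finite by Parseval's identity, and we may assume that it is nonempty. We apply the theorem to a small random sample of $\Delta$. Choose an integer $N\ge4$ with $\log N=O(\log(k/\rho))$, large enough that $r=k\log^CN$ satisfies
\[
2r\log N<\rho^2N/128 .
\]
Suppose, for a contradiction, that $|\Delta\cap\Span(D)|<\rho^2|\Delta|/1000$ for every $D\subseteq\Delta$ with $|D|\le r$.

Draw $\gamma_1,\dots,\gamma_N$ uniformly and independently from $\Delta$. Fix a set $V$ of at most $r$ indices, and condition on the samples with these indices. Each of the other samples falls in $\Span\{\gamma_i:i\in V\}$ independently, with probability less than $\rho^2/1000$. The probability that at least $\rho^2N/128$ of them do so is at most
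\[
(128e/1000)^{\rho^2N/128}\le2^{-\rho^2N/128}.
\]
There are at most $(N+1)^r\le2^{2r\log N}$ choices of $V$. So there is a sample in which the span of any $r$ or fewer of the $\gamma_i$ contains fewer than $r+\rho^2N/128\le\rho^2N/64$ of them, counted with multiplicity.

Let $E$ be the set of elements of this sample, and let $w$ be their multiplicities. Every finite set lies in the span of any of its maximal dissociated subsets, so $m_w(r)<\rho^2N/64$. On the other hand, apply (\ref{eq:dual}) with $q=k$ and $g={\bf 1}_B/\alpha$. Since $\|g\|_p^2=\alpha^{-2/k}\le4$, we obtain
\[
\rho^2N\le\sum_{\gamma\in E}w(\gamma)|\hat g(\gamma)|^2\le64\,m_w(r),
\]
a contradiction.
\end{proof}

\end{document}
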